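# Trading Simulations for Regret in Sequential Prediction: Exact Exponents for Mixable Losses and the Absolute Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*— A learner that competes with $N$ experts on a sequence of length $\ell$ can often do far better than the worst case regret bound if it knows how the experts react to future outcomes. We ask how many times it must simulate the experts, as black boxes, to come within a given distance of the minimax regret of their class. For convex loss functions on a finite alphabet, with no strictly dominated predictions, we give upper and lower bounds in terms of a capacity–cost function of the loss. When $\ln\ell\ll\ln N\ll\ell$, the bounds match in the exponent for every such loss that is nontrivial and mixable. For binary outcomes, coming within $\theta\ln N$ of the minimax regret takes $N^{1-\theta+o(1)}$ simulations under the logarithmic loss ($0<\theta<1$). Under the square loss ($0<\theta<1/2$) it takes $\exp\big((0.569\ldots+o(1))\sqrt{(1-2\theta)\ell\ln N}\big)$. In the same range we determine the trade-off for bounded losses whose Bayes risk has a flat piece. For the absolute loss, the leading term of the excess regret vanishes at $(5/4)^{\ell+o(\ell)}$ simulations. The lower bounds are unconditional in this query model and hold for classes with minimax regret at most $1/N$.**

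***Index Terms*— On-line learning, universal prediction, minimax regret, simulatable experts, query complexity.**

## I. Introduction

Suppose that outcomes $y_1,\ldots,y_\ell$ arrive one by one, and that before each of them you must issue a prediction $\hat y_t$, for which you are charged $L(y_t,\hat y_t)$. You are advised by $N$ *experts*, each a rule that maps past outcomes to a prediction. Your *regret* is your total loss minus that of the best expert.

Haussler, Kivinen, and Warmuth [10], building on Vovk's algorithm [20], determined how the worst case regret depends on $L$ for a large family of losses. For the smooth losses now called *mixable* it is asymptotically $c_L\ln N$, where $c_L$ is the supremum of an explicit function $R$. For the absolute loss it is asymptotically $\sqrt{(\ell/2)\ln N}$ [3].

These figures describe the worst class of $N$ experts. The class $\mathcal E$ that you actually face has its own minimax regret $V(\mathcal E)$, which may be far smaller. The authors of [10] set this quantity aside because it rarely has a closed form. A learner that can run the experts on hypothetical sequences attains $V(\mathcal E)$ by backward induction [3], [5], but it must run them on every sequence. So we know what can be done with no simulations and with exhaustive simulation. This paper is about the budgets in between.

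The answer is read off from one planar convex region. An observation that is correlated with an outcome carries some Shannon information $I$ about it, and lowers the Bayes risk by some amount $J$. The upper boundary of the convex hull of the pairs $(I,J)$ gives the classical regret bounds, and its slope at the origin is $c_L$. We show that the *lower* boundary $\psi$ measures what simulation is worth: $Q$ simulations lower the worst case bound by about $\ell\psi((\ln Q)/\ell)$, until $V(\mathcal E)$ is reached.

For mixable losses this is optimal in the exponent when $\ln\ell\ll\ln N\ll\ell$. In the same range we obtain the exact trade-off for the absolute loss and similar losses. For the remaining convex losses our bounds apply but need not match.

Earlier work implements minimax strategies by exploiting special structure. Under the absolute loss with static experts, the minimax strategy is an average over random futures [3], [4], [6]. Such random playouts have been extended to other games and to relaxations of the value [1], [15]. Under the logarithmic loss the value is the logarithm of Shtarkov's sum [17], which can be estimated by the method of Karp, Luby, and Madras [12]. Certain square loss games have explicit solutions [13].

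Other resources have also been studied. Hazan and Koren [11] give the learner an optimization oracle, and Voitovych *et al.* [19] give it a simulator for the instances. We know of no published trade-off between simulations and regret for arbitrary history-dependent experts.

Several of our tools are borrowed. The algorithm is a form of boosting by filtering [9], [16]. The comparison of Bayes risk with entropy appears in [8], and the inverse of $\psi$ is a capacity–cost function of the kind used in channel coding [18]. The main new step is a recursive sampler in which the cost of finding rare sequences is paid once, rather than once per level of recursion.

Section II defines the model. Section III-A states the results, Section III-B gives the algorithm, and Section III-C gives the lower bound. Section IV shows when the two bounds meet.

## II. On-Line Prediction with Simulations

Let $\mathcal Y$ be a finite set of outcomes, $\mathcal P$ the simplex of distributions on it, and $\mathcal D$ a set of predictions. Let $L:\mathcal Y\times\mathcal D\to[0,\infty)$, and write $L(z)$ for the vector $(L(y,z))_y$. The *Bayes risk* is
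$$H(p)=\inf_z\,p\cdot L(z),$$
a continuous concave function on $\mathcal P$. We make three assumptions throughout.

- **(A1)** The set $\Sigma=\{u\in\mathbf R^{\mathcal Y}: u\ge L(z)\text{ for some }z\}$ is closed and convex.
- **(A2)** No prediction has strictly smaller loss than another on every outcome.
- **(A3)** $H$ is not affine.

They hold for the square, Hellinger, and absolute losses with $\mathcal Y=\{0,1\}$ and $\mathcal D=[0,1]$, and for the logarithmic loss with $\mathcal D=(0,1)$. The letter $C$ denotes constants that depend only on $L$.

A *strategy* $\pi$ maps each history $s\in\mathcal Y^{<\ell}$ to a prediction. A *class* $\mathcal E$ consists of $N$ strategies, and $\boldsymbol x(s)\in\mathcal D^N$ is the vector of their predictions at $s$. For $\boldsymbol y\in\mathcal Y^\ell$, let
$$\rho_\pi(\boldsymbol y)=\mathrm{Loss}(\pi,\boldsymbol y)-\min_i\mathrm{Loss}(\mathcal E_i,\boldsymbol y).$$
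Define
$$V(\mathcal E)=\min_\pi\max_{\boldsymbol y}\rho_\pi(\boldsymbol y),\qquad V_L(N,\ell)=\sup_{\mathcal E}V(\mathcal E).$$

An *algorithm* knows $L$, $N$, and $\ell$, but not $\mathcal E$. Before each prediction it sees $\boldsymbol x(s)$ for the actual history $s$. At any time it may also make a *simulation*, which means naming any history $s$ and receiving $\boldsymbol x(s)$. A *$Q$-algorithm* may randomize and never makes more than $Q$ simulations in all.

Let $\mathrm{Reg}(A,\mathcal E)$ be the maximum over $\boldsymbol y$ of the expected regret of $A$. We study the *excess regret*
$$X_L(N,\ell,Q)=\inf_{Q\text{-algorithms }A}\ \sup_{\mathcal E}\big(\mathrm{Reg}(A,\mathcal E)-V(\mathcal E)\big)$$
and its inverse $Q_L(N,\ell,x)=\min\{Q:X_L(N,\ell,Q)\le x\}$.

We need three standard facts (compare [2], [5]).

*Lemma 2.1:*

1) For each $\mathcal E$ there is a distribution on $\mathcal Y^\ell$ under which every strategy has expected regret at least $V(\mathcal E)$. Hence $X_L\ge0$.
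2) $V(\mathcal E)\ge0$, and restricting $\mathcal E$ to the first $n$ trials does not increase $V(\mathcal E)$.
3) Some deterministic algorithm with no simulations always has regret at most $V_L(N,\ell)$. Moreover, $V_L(N,\ell)\le C\ell$, and $V_L$ is subadditive in $\ell$.

*Proof:* By (A1) and the minimax theorem, every $u\in\mathbf R^{\mathcal Y}$ satisfies
$$\min_z\max_y\,(L(y,z)+u_y)=\max_p\,(H(p)+p\cdot u).\tag{2.1}$$
The value $V(\mathcal E)$ is obtained by applying (2.1) backwards from the terminal values $-\min_i\mathrm{Loss}(\mathcal E_i,\boldsymbol y)$. The maximizers $p$ define the distribution in 1).

By (A2), at each trial some outcome costs the learner at least as much as it costs the currently best expert. This gives 2).

For 3), run the same recursion with the vector of the experts' cumulative losses as the state, taking a supremum over $\boldsymbol x\in\mathcal D^N$ before each trial. The minimizers $z$ give an algorithm with no simulations that attains the value of this recursion. Nearly maximizing vectors $\boldsymbol x$ give classes that approach the value, so it equals $V_L(N,\ell)$. A constant prediction has regret at most $C\ell$, and restarting gives subadditivity. □

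Write $h$ for the Shannon entropy and $\mathrm{KL}$ for the relative entropy, both in nats. An *experiment* is a finite family of distributions $p_u\in\mathcal P$ with probabilities $\lambda_u$. Its mean is $q=\sum_u\lambda_up_u$, and we put
$$I=h(q)-\sum_u\lambda_uh(p_u),\qquad J=H(q)-\sum_u\lambda_uH(p_u).$$

Let $\mathcal R$ be the convex hull of the pairs $(I,J)$. It lies in the nonnegative quadrant and contains the origin. It is compact, because $(I,J)$ is a continuous function on the convex hull of the compact set $\{(p,h(p),H(p))\}$. For $c,r>0$ let
$$\delta^+(c)=\max_{\mathcal R}(J-cI),\qquad\delta^-(r)=\max_{\mathcal R}(rI-J).$$
The boundaries of $\mathcal R$, together with their dual forms, are
$$\begin{aligned}
\varphi(\sigma)&=\max\{J:(I,J)\in\mathcal R,\ I\le\sigma\}=\inf_{c>0}\,(c\sigma+\delta^+(c)),\\
\psi(\sigma)&=\min\{J:(I,J)\in\mathcal R,\ I\ge\sigma\}=\sup_{r>0}\,(r\sigma-\delta^-(r)),\\
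\chi(\Gamma)&=\max\{I:(I,J)\in\mathcal R,\ J\le\Gamma\}=\inf_{r>0}\,(\Gamma+\delta^-(r))/r .
\end{aligned}$$

All three are nondecreasing. The functions $\varphi$ and $\chi$ are concave, and $\psi$ is convex and continuous on $[0,\ln|\mathcal Y|]$ with $\psi(0)=0$. An experiment with $I=\ln|\mathcal Y|$ reveals a uniformly distributed outcome, so (A3) gives $\psi(\ln|\mathcal Y|)>0$. Hence $\psi(\chi(\Gamma))=\Gamma$ for all small $\Gamma\ge0$.

Finally, let $c_L=\sup J/I$ and $r_L=\inf J/I$, both taken over experiments with $I>0$. We call $L$ *mixable* if $c_L<\infty$. For the losses of [10, Theorem 3.1] one has $R(z)=H''(q)/h''(q)$ when $z\in(0,1)$ is Bayes-optimal for the bias $q$; see [8]. So our $c_L$ is theirs.

## III. The Trade-Off

### A. Main Results

Our asymptotic statements concern the range
$$\ell\to\infty,\qquad \ln\ell=o(\ln N),\qquad\ln N=o(\ell).\tag{3.1}$$

*Theorem 3.1:* Let $L$ be a mixable loss satisfying (A1)–(A3), and fix $0<\theta<c_L$. In the range (3.1),
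$$\ln Q_L(N,\ell,\theta\ln N)=(1+o(1))\;\ell\,\chi\!\left(\frac{(c_L-\theta)\ln N}{\ell}\right).$$
The lower bound holds even for classes with $V(\mathcal E)\le1/N$.

*Example 3.2:* If $r_L>0$, then $\chi(\Gamma)\sim\Gamma/r_L$ as $\Gamma\to0$, so
$$Q_L(N,\ell,\theta\ln N)=N^{(c_L-\theta)/r_L+o(1)}.$$
To leading order, doubling the number of experts costs $c_L\ln2$, and doubling the number of simulations recovers $r_L\ln2$. The logarithmic loss has $c_L=r_L=1$. The sum of the binary logarithmic and square losses has $c_L=3/2$ and $r_L=1$. □

*Example 3.3:* For the square loss, $H(p)=p(1-p)$, $c_L=1/2$, and $r_L=0$. The number $\delta^-(r)$ is the largest gap between $f=H-rh$ and its least concave majorant.

For small $r$, the function $f$ is symmetric, convex near $0$ and $1$, and concave in between. Its majorant follows the tangent from the origin up to the point where $p^2=-r\ln(1-p)$, which is $p=(1+o(1))r$. Uniformly for bounded $s$,
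$$f(rs)=(\text{a linear function of }s)+r^2(s\ln s-s^2)+O(r^3).$$
Hence $\delta^-(r)\sim\gamma_0r^2$, where
$$\gamma_0=\max_{0\le s\le1}\,(s^2-s-s\ln s)=0.1619\ldots$$
It follows that $\chi(\Gamma)\sim2\sqrt{\gamma_0\Gamma}$. In the range (3.1), therefore,
$$\ln Q_L(N,\ell,\theta\ln N)\sim\sqrt{2\gamma_0(1-2\theta)\,\ell\ln N},\qquad\sqrt{2\gamma_0}=0.569\ldots$$

Thus $2^{o(\ell)}$ simulations suffice for every fixed $\theta>0$. On the other hand, $\exp(o(\sqrt{\ell\ln N}))$ simulations cannot improve the leading term of Vovk's bound $\frac12\ln N$, even on classes whose minimax regret tends to zero. □

The second result covers losses with $\chi(0)>0$, which means that $H$ is affine on some segment.

*Theorem 3.4:* Let $L$ be a bounded loss satisfying (A1)–(A3), with $\sigma_0=\chi(0)>0$. Suppose that (3.1) holds and $(\ln Q)/\ell\to\sigma<\infty$. Put $\lambda=\min\{\sigma/\sigma_0,1\}$. Then
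$$X_L(N,\ell,Q)=V_L\big(N,\lfloor(1-\lambda)\ell\rfloor\big)+o\big(\sqrt{\ell\ln N}\big).$$
The lower bound holds even for classes with $V(\mathcal E)\le1/N$.

*Example 3.5:* For the absolute loss, $H(p)=\min\{p,1-p\}$. So $J=0$ exactly when all the $p_u$ lie on one side of $1/2$. The most informative such experiment uses the biases $0$ and $1/2$ with probabilities $3/5$ and $2/5$, and it gives $\sigma_0=\ln(5/4)$.

Also $V_L(N,n)\sim\sqrt{(n/2)\ln N}$ when $N\to\infty$ and $\ln N=o(n)$ [3], [14]. Under the conditions of Theorem 3.4 we obtain
$$X_L(N,\ell,Q)=\sqrt{\tfrac12\,(\ell-\log_{5/4}Q)_+\,\ln N}+o\big(\sqrt{\ell\ln N}\big).$$
Each factor of $5/4$ in the budget removes one trial from the worst case bound. □

Both theorems follow from two nonasymptotic bounds, valid for every loss that satisfies (A1)–(A3).

*Theorem 3.6:* Let $\ell\ge2$, $0\le k\le\ell\ln|\mathcal Y|$, and $a\ge\ln\ell$. There is an algorithm $A$ that makes at most $e^k\ell^{C(1+k/a)}$ simulations and satisfies, for every class $\mathcal E$ of $N$ experts,
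$$\mathrm{Reg}(A,\mathcal E)\le\max\big\{V(\mathcal E),\ V_L(N,\ell)-\ell\psi(k/\ell)\big\}+C\ell\varphi(a/\ell)+C.$$

*Theorem 3.7:* Let $Q\ge1$, $n\ge2$, $n'\ge0$, $0<\varepsilon\le1$, and $b=V_L(N,n')$. Assume
$$\ell\ge n+n'+C(b+1+\ln(1/\varepsilon)),\qquad\ln(\ell Q)<k\le n\ln|\mathcal Y|.$$
For every $Q$-algorithm $A$ there is a class $\mathcal E$ of $N$ experts with $V(\mathcal E)\le\varepsilon$ and
$$\mathrm{Reg}(A,\mathcal E)\ge\left(1-\frac{Ck\ln\ell}{(k-\ln(\ell Q))^2}\right)b-n\psi(k/n)-C.$$

### B. The Algorithm and the Upper Bound

We first show how to convert between predictions and distributions in a single trial.

*Lemma 3.8:* Let $F$ be continuous on $\mathcal P$, and assume $\sum_u\lambda_uF(p_u)\ge H(q)$ for every experiment. Then some prediction $z$ has $p\cdot L(z)\le F(p)$ for all $p$.

*Proof:* The convex envelope $\check F$ of $F$ is bounded and lower semicontinuous, and $H\le\check F\le F$. By the minimax theorem,
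$$\inf_{u\in\Sigma}\max_p\,(p\cdot u-\check F(p))=\max_p\,(H(p)-\check F(p))\le0.$$
The infimum is attained, since $\Sigma$ is a closed subset of the nonnegative orthant and the objective grows like $\max_yu_y$. □

Taking $F$ linear, we see that $u\in\Sigma$ whenever $p\cdot u\ge H(p)$ for all $p$.

*Lemma 3.9:* Fix $c,r>0$, and write $\delta^+=\delta^+(c)$ and $\delta^-=\delta^-(r)$.

1) For each positive $\mu\in\mathcal P$ there is a prediction $z(\mu)$ such that every prediction $z'$ satisfies
$$\sum_y\mu_y\exp\big((L(y,z(\mu))-L(y,z')-\delta^+)/c\big)\le1.$$
2) For each prediction $z$ there is a positive $\mu(z)\in\mathcal P$ with the following property. If $\sum_y\mu_y(z)e^{\beta_y/r}\le1$, then some $z'$ has $L(y,z')\le L(y,z)-\beta_y+\delta^-$ for all $y$.
3) Any $M$ on-line predictors can be merged into one whose total loss exceeds that of the best by at most $c\ln M+\ell\delta^+$.

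*Proof:* Put $D(p,z)=p\cdot L(z)-H(p)$. We use the Gibbs formula
$$c\ln\sum_y\mu_ye^{\beta_y/c}=\max_p\,\big(p\cdot\beta-c\,\mathrm{KL}(p\|\mu)\big).$$

1) Since $\sum_u\lambda_u\mathrm{KL}(p_u\|\mu)\ge I$, Lemma 3.8 applies to $F(p)=H(p)+c\,\mathrm{KL}(p\|\mu)+\delta^+$. The resulting $z$ satisfies
$$p\cdot(L(z)-L(z'))-\delta^+\le c\,\mathrm{KL}(p\|\mu)$$
for all $p$ and $z'$. Now apply the Gibbs formula.

2) Let $F(p)=h(p)+(D(p,z)+\delta^-)/r$. Since $\sum_u\lambda_uD(p_u,z)\ge J$, we have $\sum_u\lambda_uF(p_u)\ge h(q)$. Lemma 3.8, applied to the logarithmic loss on $\mathcal Y$, gives a positive $\mu$ with
$$r\,\mathrm{KL}(p\|\mu)\le D(p,z)+\delta^-\quad\text{for all }p.$$
The Gibbs formula gives $p\cdot\beta\le r\,\mathrm{KL}(p\|\mu)$. Hence $p\cdot(L(z)-\beta)+\delta^-\ge H(p)$ for all $p$, and $z'$ exists.

3) This is Vovk's algorithm [20] with an additive allowance. Given normalized weights $v_i$ and predictions $x_i$, let
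$$\Delta_y=-c\ln\sum_iv_ie^{-L(y,x_i)/c}.$$
Draw $Y$ from any $q\in\mathcal P$, and draw $U$ with $\Pr[U=i\mid Y=y]=v_ie^{(\Delta_y-L(y,x_i))/c}$. The laws of $Y$ given $U$ form an experiment with mean $q$, and
$$q\cdot\Delta=\mathrm E\,L(Y,x_U)+c\,\mathrm E\ln\frac{\Pr[U\mid Y]}{v_U}\ge H(q)-J+cI\ge H(q)-\delta^+.$$
So some prediction has loss at most $\Delta_y+\delta^+$ for all $y$. With weights proportional to $\exp(-\mathrm{Loss}_i/c)$, the terms $\Delta_{y_t}$ telescope to at most $\min_i\mathrm{Loss}_i+c\ln M$. □

Part 3) gives $V_L(N,\ell)\le\ell\varphi((\ln N)/\ell)$. For a mixable loss this is at most $c_L\ln N$.

The plan of the algorithm is as follows. We start from a worst case strategy and look for the sequences on which it does badly. We predict as if the data were drawn from among those sequences. This handles all but a small fraction of them, so we discard the ones handled and repeat. Eventually the survivors are too rare to find by sampling. At that point their rarity allows us to bet on them at long odds.

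Let $B=V_L(N,\ell)$. Choose $c$ and $r$ such that
$$ca+\ell\delta^+\le\ell\varphi(a/\ell)+1,\qquad rk-\ell\delta^-\ge\ell\psi(k/\ell)-1.\tag{3.2}$$
Put $\tau=e^{-k-4}$ and $K=\lceil(k+4)/a\rceil$.

Let $\pi_0$ be the strategy followed by the algorithm of Lemma 2.1, part 3). Let $P_0$ be the distribution on $\mathcal Y^\ell$ whose conditional distribution at $s$ is $\mu(\pi_0(s))$. We write $\mathrm E_0$ for expectation under $P_0$, and $\rho_j$ for $\rho_{\pi_j}$.

*Algorithm 3.10 (The Filtering Algorithm):* For each guess $g\in\{0,1,\ldots,\lceil B\rceil\}$ of $V(\mathcal E)$, define strategies $\pi_1,\ldots,\pi_{K+1}$ as follows.

**Initialization:** Let $v=g+\ell\delta^++c(a+2)$ and
$$w_1(\boldsymbol y)=\exp\big((\rho_0(\boldsymbol y)-B)/r\big)\le1.$$
Once $w_j$ has been defined, put
$$Z_j(s)=\tau+\mathrm E_0[w_j\mid s],\qquad P_j(\boldsymbol y)=\frac{P_0(\boldsymbol y)\,(\tau+w_j(\boldsymbol y))}{Z_j(\emptyset)}.$$

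**Filtering:** For $j=1,\ldots,K$, take positive distributions $\hat P_j(\cdot\mid s)$ with
$$P_j(y\mid s)\le(1+1/\ell)\,\hat P_j(y\mid s)\quad\text{for all }y.\tag{3.3}$$
Let $\pi_j(s)=z(\hat P_j(\cdot\mid s))$. Let $w_{j+1}(\boldsymbol y)=w_j(\boldsymbol y)$ if $\rho_j(\boldsymbol y)>v$, and $w_{j+1}(\boldsymbol y)=0$ otherwise.

**Betting:** Take estimates $\hat Z(s)$, for $|s|\le\ell$, with
$$|\ln\hat Z(s)-\ln Z_{K+1}(s)|\le1/\ell.\tag{3.4}$$
Let $\pi_{K+1}(s)$ be the prediction $z'$ of Lemma 3.9, part 2), for $z=\pi_0(s)$ and
$$\beta_y=r\ln\frac{\hat Z(sy)}{\sum_{y'}P_0(y'\mid s)\hat Z(sy')}.$$

**Prediction:** Merge $\pi_0$ and the strategies for all guesses by Lemma 3.9, part 3).

The estimates will be computed only at histories where they are needed. First we bound the regret.

*Lemma 3.11:* Assume (3.3), (3.4), and $g\ge V(\mathcal E)$. For each $\boldsymbol y$, either $\rho_j(\boldsymbol y)\le v$ for some $1\le j\le K$, or $\rho_{K+1}(\boldsymbol y)\le B-rk+\ell\delta^-$.

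*Proof:* Let $\pi_*$ be a minimax strategy, so that $\rho_*\le g$ everywhere. Let $\hat P_j$ be the distribution with conditionals $\hat P_j(\cdot\mid s)$. Applying Lemma 3.9, part 1), at each trial gives
$$\mathrm E_{\hat P_j}\exp\big((\rho_j-\rho_*-\ell\delta^+)/c\big)\le1.$$
By Markov's inequality, $\hat P_j(\rho_j>v)\le e^{-a-2}$. By (3.3), $P_j\le e\hat P_j$. Therefore
$$\mathrm E_0w_{j+1}\le Z_j(\emptyset)\,P_j(\rho_j>v)\le e^{-a-1}(\tau+\mathrm E_0w_j).$$
Iterating gives $\mathrm E_0w_{K+1}\le e^{-aK}+\tau\le2\tau$. Hence $Z_{K+1}(\emptyset)\le3\tau$.

Now suppose that $\rho_j(\boldsymbol y)>v$ for all $1\le j\le K$. Then $Z_{K+1}(\boldsymbol y)\ge w_1(\boldsymbol y)$. Since $Z_{K+1}$ is a $P_0$-martingale, (3.4) shows that the bet at $s$ satisfies
$$\beta_y\ge r\ln\frac{Z_{K+1}(sy)}{Z_{K+1}(s)}-\frac{2r}{\ell}.$$
Along $\boldsymbol y$ the bets therefore sum to at least
$$r\ln\frac{w_1(\boldsymbol y)}{3\tau}-2r\ge\rho_0(\boldsymbol y)-B+rk.$$
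The regret $\rho_{K+1}(\boldsymbol y)$ is at most $\rho_0(\boldsymbol y)+\ell\delta^-$ minus this sum. □

We turn to the estimates. Sampling from $P_j$ may take about $1/\tau$ attempts, and an attempt may need the earlier strategies, which are themselves computed by sampling. A direct count gives $\tau^{-K}$ attempts, which is useless.

Two observations reduce this to a single factor $1/\tau$. The strategy $\pi_i$ is expensive at $s$ only when $Z_i(s)$ is small. And a sample through $s$ survives long enough to need $\pi_i(s)$ with probability at most $Z_i(s)$.

A *playout* from $s$ draws a completion $\boldsymbol Y$ of $s$ from $P_0(\cdot\mid s)$. It takes at most $\ell$ simulations, and it reveals the experts' losses on $\boldsymbol Y$ and the value $\rho_0(\boldsymbol Y)$.

*Algorithm 3.12 (The Sampler):* Fix a guess $g$, and let $d$ and $\nu$ be positive integers. The call $\mathrm{Est}_j(s)$ is handed the values of $\pi_1,\ldots,\pi_{j-1}$ at the proper prefixes of $s$.

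**Attempt:** Make a playout $\boldsymbol Y$ from $s$. With probability $\tau/2$ accept it, with probability $w_1(\boldsymbol Y)/2$ examine it, and otherwise reject it.

To examine $\boldsymbol Y$, go through $i=1,\ldots,j-1$ in order. Compute $\rho_i(\boldsymbol Y)$ by calling $\mathrm{Est}_i$ at the prefixes of $\boldsymbol Y$ of lengths $|s|,\ldots,\ell-1$. Reject as soon as $\rho_i(\boldsymbol Y)\le v$, and accept if this never happens.

**Run:** Repeat independent attempts until $\nu$ have been accepted.

**Output:** Advance $d$ independent runs in turn, one playout at a time, counting the playouts inside recursive calls. Stop when one run finishes, and use that run. If $j\le K$, let $f_y$ be the fraction of its accepted sequences in which $s$ is followed by $y$, and return
$$\hat P_j(y\mid s)=\frac{f_y+1/(|\mathcal Y|\ell)}{1+1/\ell}.$$
If $j=K+1$, return $\hat Z(s)=2\nu/(\text{number of attempts})$.

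The order of examination ensures that each recursive call can be handed the values it needs. Every run at every triple $(g,j,s)$ has its own random tape, generated on demand and reused if the call recurs. Thus $\pi_j$ is a well-defined strategy, determined by the tapes of levels at most $j$. The same tapes determine the number $T_j(s)$ of playouts made by $\mathrm{Est}_j(s)$.

*Lemma 3.13:* One can choose $d\le C\ell$ and $\nu\le C\ell^3$ so that, with probability at least $1-e^{-\ell}$, the following holds for all $g$, $j$, and $s$. The estimates satisfy (3.3) and (3.4), and
$$T_j(s)\le(1+4d\nu\ell)^j/Z_j(s).$$

*Proof:* Condition on the tapes of levels below $j$. This fixes $w_1,\ldots,w_j$ and $T_1,\ldots,T_{j-1}$. An attempt accepts its playout with probability $(\tau+w_j(\boldsymbol Y))/2$. So it succeeds with probability $Z_j(s)/2$, and the accepted sequences are independent draws from $P_j(\cdot\mid s)$.

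By the Hoeffding and Chernoff bounds, a run carried to completion violates (3.3) or (3.4) with probability at most $C\exp(-\nu/(C\ell^2))$. By Markov's inequality, the probability that all $d$ runs cost more than twice their conditional expectation is at most $2^{-d}$.

Since $B,K\le C\ell$, there are at most $e^{C\ell}$ triples $(g,j,s)$. So for suitable $d$ and $\nu$, with probability at least $1-e^{-\ell}$, every run is accurate and every triple has a run that costs at most twice its conditional expectation. Assume this event.

Let $\alpha_i=\max_sZ_i(s)T_i(s)$, and let $\boldsymbol Y^t$ be the prefix of length $t$. Given $\boldsymbol Y$, step $i$ of the examination is reached with probability $w_i(\boldsymbol Y)/2$. Also $\mathrm E_0[w_i\mid\boldsymbol Y^t]\le Z_i(\boldsymbol Y^t)$. The expected cost of one attempt is thus at most
$$1+\sum_{i<j}\sum_{t=|s|}^{\ell-1}\mathrm E_0\big[w_i(\boldsymbol Y)\,T_i(\boldsymbol Y^t)\mid s\big]\le1+\ell\sum_{i<j}\alpha_i.$$

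By Wald's identity, the expected cost of a run is $2\nu/Z_j(s)$ times that of an attempt. The call costs at most $d$ times its cheapest run. Hence
$$\alpha_j\le4d\nu\Big(1+\ell\sum_{i<j}\alpha_i\Big),$$
and induction gives $1+\ell\sum_{i\le j}\alpha_i\le(1+4d\nu\ell)^j$. □

*Proof of Theorem 3.6:* At the actual history $s$, for each guess, call $\mathrm{Est}_1(s),\ldots,\mathrm{Est}_K(s)$ and then $\mathrm{Est}_{K+1}(sy)$ for each $y$. Recall that $Z_j\ge\tau$. On the event of Lemma 3.13, the total number of simulations is therefore at most
$$\ell^2(B+2)(K+|\mathcal Y|)(1+4d\nu\ell)^{K+1}/\tau\le e^k\ell^{C(1+k/a)}.$$
If this budget is about to be exceeded, let all the strategies copy $\pi_0$ from then on.

We merge at most $\ell^C$ strategies. Since $a\ge\ln\ell$, merging costs at most $C(ca+\ell\delta^+)$.

On the event of Lemma 3.13, apply Lemma 3.11 with $g=\lceil V(\mathcal E)\rceil$. Together with (3.2), it gives the claimed bound for all $\boldsymbol y$ at once. Outside that event, the presence of $\pi_0$ limits the regret to $B$ plus the cost of merging. This adds at most $Be^{-\ell}\le C$ to the expectation. □

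The proof works with any deterministic simulation-free algorithm as $\pi_0$, if $B\le C\ell$ is taken to be its regret bound. In particular, Vovk's algorithm can be used.

### C. Lower Bounds

We build a class whose experts agree except after a hidden set of histories. A learner that knows the class can insure itself cheaply against those histories at the start of the game. A learner with few simulations discovers them too late. The insurance is provided by the next lemma.

*Lemma 3.14:* There are $q_0\in\mathcal P$ and $x_0\in\mathcal D$, with $q_0\cdot L(x_0)=H(q_0)$, that have the following property. Let $b\ge0$, $0<\varepsilon\le1$, and $m\ge C(b+1+\ln(1/\varepsilon))$. Let $\boldsymbol w$ be a string of length $m$ over the support of $q_0$. Then some strategy loses at most $\varepsilon$ more than the constant prediction $x_0$ on every string of length $m$, and at least $b$ less on $\boldsymbol w$.

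*Proof:* Let $H_y=\inf_zL(y,z)$, and take a saddle point $(q_0,x_0)$ of (2.1) with $u_y=-H_y$. The value $\gamma$ is positive by (A3). We have $q_0\cdot L(x_0)=H(q_0)$, and $L(y,x_0)=H_y+\gamma$ on the support of $q_0$. For each $y$ in this support, pick $z_y$ with $L(y,z_y)\le L(y,x_0)-\gamma/2$. Let $\Lambda>0$ bound all coordinates of the vectors $L(z_y)$.

Define the *capital* $\kappa$ as $\varepsilon$ plus the loss of $x_0$ so far, minus our own loss. Suppose that the outcomes so far agree with $\boldsymbol w$, whose next symbol is $y$. Using (A1), predict with a loss vector at most
$$(1-\xi)L(x_0)+\xi L(z_y),\qquad\xi=\min\{1,\kappa/\Lambda\}.$$
After a disagreement, predict $x_0$.

The capital never becomes negative. Along $\boldsymbol w$ it grows by at least $(\gamma/2)\min\{1,\kappa/\Lambda\}$ per trial, so it reaches $b+\varepsilon$ within $m$ trials. □

*Proof of Theorem 3.7:* Let $m=\ell-n-n'$. Fix a class $\mathcal F$ of $N$ experts on $n'$ trials with $V(\mathcal F)\ge b-1$. Fix a finite mixture of experiments whose average $(I,J)$ is $(k/n,\psi(k/n))$.

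*The class.* Draw $\boldsymbol w$ from $q_0^m$. Independently for $t=1,\ldots,n$, draw an experiment from the mixture, call its mean $q_t$, and then draw one of its members $p_t$. For each experiment of the mixture, fix a prediction whose expected loss under the mean is within $1/n$ of the Bayes risk. Let $x_t$ be this prediction for the $t$th experiment. Define
$$G=\Big\{\boldsymbol u\in\mathcal Y^n:\ \prod_tp_t(u_t)\ge\ell Q\prod_tq_t(u_t)>0\Big\}.$$
Given the experiments, the $p_t$ are independent with means $q_t$. Markov's inequality therefore gives, for each fixed $\boldsymbol u$,
$$\Pr[\boldsymbol u\in G\mid\text{the experiments}]\le1/(\ell Q).\tag{3.5}$$

The class $\mathcal E$ has three phases.

1) For $m$ trials, all experts predict $x_0$.
2) For the next $n$ trials, all experts predict $x_1,\ldots,x_n$.
3) If the history so far is $\boldsymbol w\boldsymbol u$ with $\boldsymbol u\in G$, the experts behave as $\mathcal F$ for the last $n'$ trials. Otherwise they all predict $x_0$.

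We have $V(\mathcal E)\le\varepsilon$. To see this, use Lemma 3.14 in the first phase and then copy the experts. If $\mathcal F$ is triggered, play a minimax strategy for it. That costs at most $b$, which was gained in the first phase.

*The outcomes.* In the first phase the outcomes are $\boldsymbol w$. In the second they are a string $\boldsymbol U$ drawn from $p_1\times\cdots\times p_n$. In the third they follow the distribution of Lemma 2.1, part 1), for $\mathcal F$ if $\boldsymbol U\in G$, and $q_0^{n'}$ otherwise. The experts coincide in the first two phases, so the regret is the sum of the regrets in the three phases.

*First phase.* Compare $A$ with a *null run*, which uses the same coins and outcomes but a class that never triggers $\mathcal F$. That class does not depend on $\boldsymbol w$, so the null run has expected loss at least $mH(q_0)$ in this phase.

Condition on $\boldsymbol w$, the coins, and the experiments. This fixes the at most $Q$ simulations that the null run makes in the first phase. The true run can differ only if one of them has its second-phase block in $G$. By (3.5), this has probability at most $1/\ell$.

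Losses are nonnegative, so $A$ has expected loss at least $(1-1/\ell)mH(q_0)$. The experts have expected loss $mH(q_0)$. The expected regret in this phase is thus at least $-H(q_0)$.

*Second phase.* Given the class, all the $p_t$, the coins, and the past, the expected loss of $A$ at the $t$th trial of this phase is at least $H(p_t)$. The experts have expected loss at most $\mathrm EH(q_t)+1/n$. So the expected regret is at least $-n\psi(k/n)-1$.

*Third phase.* The expected regret is at least
$$V(\mathcal F)\Pr[\boldsymbol U\in G]\ge b\Pr[\boldsymbol U\in G]-1.$$
The sum $\sum_t\ln(p_t(U_t)/q_t(U_t))$ has independent terms and mean $k$. By Lemma A.1 in the Appendix, its variance is at most $(2+3\ln n)k+2|\mathcal Y|\le Ck\ln\ell$. Chebyshev's inequality gives
$$\Pr[\boldsymbol U\notin G]\le\frac{Ck\ln\ell}{(k-\ln(\ell Q))^2}.$$

Adding the three bounds proves the inequality on average over classes and sequences. So it holds for some class and some sequence. □

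## IV. Matching the Bounds

Throughout this section we assume (3.1) and put $a=\sqrt{\ln\ell\,\ln N}$. Then $\ln\ell=o(a)$ and $a=o(\ln N)$. The logarithm of the budget in Theorem 3.6 is $(1+o(1))k+O(\ln\ell)$.

### A. Mixable Losses

We need the known lower bound on $V_L$ [10], [21] with a short horizon.

*Lemma 4.1:* If $L$ is mixable and $\eta>0$, then for large $N$ there is an $n'=O(\ln N)$ with $V_L(N,n')\ge(c_L-\eta)\ln N$.

*Proof:* Take an experiment with $I>0$ and $J/I>c_L-\eta$, and let $\zeta>0$. Choose predictions $z_u$ with $p_u\cdot L(z_u)\le H(p_u)+\zeta$.

We apply the achievability part of the rate–distortion theorem [7, Theorem 10.2.1]. For large $n'$, it provides at most $e^{n'(I+\zeta)}$ sequences of these predictions such that the best of them has expected loss at most $n'(H(q)-J+2\zeta)$ on outcomes drawn from $q^{n'}$.

Use these sequences as experts, with $n'=\lfloor(\ln N)/(I+\zeta)\rfloor$. Every strategy has expected loss at least $n'H(q)$, so $V_L(N,n')\ge n'(J-2\zeta)$. Now take $\zeta$ small. □

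*Proof of Theorem 3.1:* Let $\Gamma=(c_L-\theta)(\ln N)/\ell$ and $k_*=\ell\chi(\Gamma)$. Then $\Gamma\to0$, and concavity of $\chi$ gives $k_*=\Omega(\ln N)$. In particular $\ln\ell=o(k_*)$. Fix a small $\eta>0$.

For the upper bound, let $k=\ell\chi((1+\eta)\Gamma)$, which is at most $(1+\eta)k_*$. Then
$$V_L(N,\ell)-\ell\psi(k/\ell)\le\big(\theta-\eta(c_L-\theta)\big)\ln N.$$
Also $\ell\varphi(a/\ell)\le c_La=o(\ln N)$. Since $V(\mathcal E)\ge0$, Theorem 3.6 gives excess regret at most $\theta\ln N$ for large $\ell$, with $\ln Q\le(1+\eta+o(1))k_*$.

For the lower bound, suppose that $\ln Q\le(1-3\eta)k_*$. By Lemma 4.1, choose $n'=O(\ln N)$ with
$$b=V_L(N,n')\ge\big(c_L-\eta(c_L-\theta)/2\big)\ln N.$$
Apply Theorem 3.7 with $\varepsilon=1/N$, $n=\ell-O(\ln N)$, and $k=(1-2\eta)k_*$.

We have $k-\ln(\ell Q)\ge(\eta-o(1))k_*$, so the factor in front of $b$ tends to $1$. For large $\ell$ we have $k/n\le(1-\eta)\chi(\Gamma)$. Convexity of $\psi$ then gives
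$$n\psi(k/n)\le(1-\eta)(c_L-\theta)\ln N.$$
Every $Q$-algorithm therefore has regret at least $\big(\theta+\eta(c_L-\theta)/2-o(1)\big)\ln N$ on some class with $V(\mathcal E)\le1/N$. Letting $\eta\to0$ finishes the proof. □

### B. Bounded Losses with a Flat Piece

*Proof of Theorem 3.4:* Since $L$ is bounded, $H$ is Lipschitz in total variation. Pinsker's inequality then gives $\varphi(x)\le C\sqrt x$. Hence $V_L(N,n)\le C\sqrt{n\ln N}$. By subadditivity, lengthening the horizon by $O(\eta\ell)$ increases $V_L$ by at most $O(\sqrt{\eta\ell\ln N})$. Fix a small $\eta>0$.

If $\lambda=0$, the upper bound follows from Lemma 2.1. Otherwise let
$$n=\lfloor(1-\eta)\lambda\ell\rfloor,\qquad k=n\min\{(1+\eta)\sigma_0,\ \ln|\mathcal Y|\}.$$
Use the algorithm of Theorem 3.6 on the first $n$ trials. It stays within the budget for large $\ell$, because $k\le(1-\eta^2)\sigma\ell$.

The ratio $k/n$ is a constant greater than $\sigma_0$. So $n\psi(k/n)=\Omega(\ell)$, which eventually exceeds $V_L(N,n)$. By Lemma 2.1, part 2), the expected regret on these trials is at most
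$$V(\mathcal E)+O(\sqrt{\ell a})=V(\mathcal E)+o(\sqrt{\ell\ln N}).$$
On the remaining trials use the simulation-free algorithm. This adds at most
$$V_L(N,\ell-n)\le V_L(N,\lfloor(1-\lambda)\ell\rfloor)+O(\sqrt{\eta\ell\ln N}).$$

If $\lambda=1$, the lower bound says only that the excess regret is nonnegative. Otherwise apply Theorem 3.7 with
$$n=\lceil(\lambda+\eta)\ell\rceil,\qquad n'=\lfloor(1-\lambda-2\eta)\ell\rfloor,\qquad k=n\sigma_0,\qquad\varepsilon=1/N.$$
Its condition on $\ell$ holds because $b+\ln N=o(\ell)$. We have $\psi(k/n)=0$ and $k-\ln(\ell Q)=\Omega(\ell)$. So the regret is at least
$$(1-o(1))V_L(N,n')-C\ge V_L(N,\lfloor(1-\lambda)\ell\rfloor)-O(\sqrt{\eta\ell\ln N}).$$
Let $\eta\to0$. □

## V. Further Work

Theorems 3.6 and 3.7 apply to every loss that satisfies (A1)–(A3), but we have matched them only for two families. In the lower bound, hiding the dangerous histories and generating regret use separate trials. The upper bound allows each of these activities the whole horizon. For a loss where both need a constant fraction of the trials, the exact answer may depend on whether one trial can serve both purposes.

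The additive term in Theorem 3.6 is at least of the order of the worst case regret for $\ell$ experts. This is why (3.1) requires $N$ to grow faster than any power of $\ell$. We have not determined the exact trade-off for a fixed number of experts.

Finally, our lower bounds treat the experts as black boxes. It would be interesting to know whether the same exponents hold, under a suitable complexity assumption, for a learner that may read the experts' programs.

## Appendix

*Lemma A.1:* For an experiment, draw $U$ with probabilities $\lambda_u$, draw $Y$ from $p_U$, and let $i=\ln(p_U(Y)/q(Y))$. Then for every $n\ge2$,
$$\mathrm E\,i^2\le(2+3\ln n)I+2|\mathcal Y|/n.$$

*Proof:* For all real $x$,
$$x^2e^x\le(2+x_+)(xe^x-e^x+1).$$
For $x\ge0$ this is equivalent to $\tanh(x/2)\le x/2$. For $x\le0$ it is equivalent to $1-x+x^2/2\le e^{-x}$.

For $q(y)>0$ put $t=p_u(y)/q(y)$. Then
$$I=\sum_{u,y}\lambda_uq(y)(t\ln t-t+1),\qquad\mathrm E\,i^2=\sum_{u,y}\lambda_uq(y)\,t\ln^2t,$$
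and all terms are nonnegative. So the event $i\le3\ln n$ contributes at most $(2+3\ln n)I$ to $\mathrm E\,i^2$.

On the complementary event, $q(Y)<n^{-3}$ and $0<i\le\ln(1/q(Y))$. The function $x\ln^2x$ increases on $(0,e^{-2}]$. Hence this event contributes at most $9|\mathcal Y|n^{-3}\ln^2n\le2|\mathcal Y|/n$. □

## References

[1] J. Abernethy and M. K. Warmuth, "Repeated games against budgeted adversaries," in *Advances in Neural Information Processing Systems 23*, 2010.

[2] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," in *Proc. 22nd Conf. Learning Theory*, 2009.

[3] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth, "How to use expert advice," *J. Assoc. Comput. Mach.*, vol. 44, pp. 427–485, 1997.

[4] N. Cesa-Bianchi and G. Lugosi, "On prediction of individual sequences," *Ann. Statist.*, vol. 27, pp. 1865–1895, 1999.

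[5] T. H. Chung, "Approximate methods for sequential decision making using expert advice," in *Proc. 7th Annu. ACM Workshop on Computational Learning Theory*, 1994, pp. 183–189.

[6] T. Cover, "Behavior of sequential predictors of binary sequences," in *Proc. 4th Prague Conf. Information Theory, Statistical Decision Functions and Random Processes*, 1965, pp. 263–272.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[8] T. van Erven, M. D. Reid, and R. C. Williamson, "Mixability is Bayes risk curvature relative to log loss," *J. Machine Learning Res.*, vol. 13, pp. 1639–1663, 2012.

[9] Y. Freund, "Boosting a weak learning algorithm by majority," *Inform. Comput.*, vol. 121, pp. 256–285, 1995.

[10] D. Haussler, J. Kivinen, and M. K. Warmuth, "Sequential prediction of individual sequences under general loss functions," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1906–1925, 1998.

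[11] E. Hazan and T. Koren, "The computational power of optimization in online learning," in *Proc. 48th ACM Symp. Theory of Computing*, 2016.

[12] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, pp. 429–448, 1989.

[13] W. M. Koolen, A. Malek, and P. L. Bartlett, "Efficient minimax strategies for square loss games," in *Advances in Neural Information Processing Systems 27*, 2014.

[14] F. Orabona and D. Pál, "Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice," arXiv:1511.02176, 2015.

[15] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," in *Advances in Neural Information Processing Systems 25*, 2012.

[16] R. E. Schapire, "The strength of weak learnability," *Machine Learning*, vol. 5, pp. 197–227, 1990.

[17] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, pp. 175–186, 1987.

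[18] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inform. Theory*, vol. 36, pp. 1019–1030, 1990.

[19] S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin, "Learning with simulators: No regret in a computationally bounded world," arXiv:2606.13576, 2026.

[20] V. Vovk, "Aggregating strategies," in *Proc. 3rd Annu. Workshop on Computational Learning Theory*, 1990, pp. 371–383.

[21] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, pp. 153–173, 1998.
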